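# Sharp Thresholds for Prescribing Random Underdamped Modes with Positive Definite Mass, Damping and Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many eigenpairs can be prescribed for a real symmetric pencil $\lambda^2M+\lambda C+K$ of order $n$ under definiteness constraints. The eigenvalues are distinct, stable and nonreal. They stay in a fixed compact set away from both axes and have a limiting distribution $\mu$. The eigenvectors are independent standard complex Gaussian vectors. With $n+(c+o(1))\sqrt n$ eigenpairs, the probability of solvability tends to one below a critical value of $c$ and to zero above it.

For $M\succ0$ the critical value is $\sqrt{4/3}$. For $M,K\succ0$ it lies in $[1,\sqrt{4/3}]$, and both bounds are optimal. For $M,C,K\succ0$ it is positive for every $\mu$, but can be arbitrarily small. One variational formula gives all three constants.

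## 1. Introduction

Given $k$ eigenpairs, is there a vibrating system $M\ddot u+C\dot u+Ku=0$ with $n$ degrees of freedom that has them as modes?

For $k\le n$ independent eigenvectors the answer is yes, even with $M\succ0$ and $K\succeq0$ [Chu–Kuo–Lin'04]. In this range, [Bai–Chu–Sun'07] found the solution nearest to an analytic model by a dual Newton method. A system has $2n$ eigenvalues, however, so one would like to know where solvability ends.

The closest earlier result is [Cai–Kuo–Lin–Xu'09]. For almost all data, a symmetric solution with $M$ *nonsingular* exists exactly when $k-n<(1+\sqrt{1+8n})/2$. That paper also gives an algorithm that finds a solution with $M\succ0$ if there is one. The count does not say when this happens, or when $K$ and $C$ can be definite as well.

We answer these questions for random underdamped modes, under Assumption (A) below. The transition occurs at $k=n+(c_*+o(1))\sqrt n$, with $c_*$ as follows.

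| Requirement | $c_*$ |
|---|---|
| $M$ nonsingular [Cai–Kuo–Lin–Xu'09] | $\sqrt2$ |
| $M\succ0$ | $\sqrt{4/3}$ |
| $M\succ0$, and $K\succ0$ or $K\succeq0$ | $c_2(\mu)\in[1,\sqrt{4/3}]$ |
| $M,C,K\succ0$ | $c_3(\mu)\in(0,c_2(\mu)]$ |

The problem reduces to a random semidefinite program with rank-one constraints. For uniformly oriented constraints, conic thresholds are given by the statistical dimension [Amelunxen et al.'14]. For rank-one constraints, the threshold of ellipsoid fitting was established in [Misiakiewicz–Wen'26], [de la Cerda et al.'26] and [Koehler–Sohn'26]. That problem has one semidefinite block and identically distributed constraints. Ours has coupled blocks, a continuum of them when $C\succ0$, and each constraint has its own covariance. We do not use those results.

We project a Gaussian point onto the cone of infeasibility certificates and add the eigenpairs one at a time. Each addition is, up to a small error, one Newton step on the dual function of [Bai–Chu–Sun'07]. The accumulated effect solves a Hamilton–Jacobi equation, which we follow along characteristics.

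Several ingredients come from elsewhere:

- one-constraint-at-a-time comparison for quadratic losses [Abbasi et al.'19, Koehler–Sohn'26];
- Hamilton–Jacobi equations for disordered systems [Mourrat'21];
- concentration of the divergence of a Lipschitz map [Bellec–Zhang'21];
- the small-ball method [Mendelson'15].

## 2. Main Problem

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with the Frobenius norm. Let $\Omega$ be a compact subset of the open quadrant $\{\operatorname{Re}\lambda<0,\ \operatorname{Im}\lambda>0\}$.

We are given distinct $\lambda_j=\alpha_j+i\beta_j\in\Omega$ and vectors $\mathbf x_j\in\mathbb C^n$, $1\le j\le N$. With their conjugates they form $k=2N$ eigenpairs. Put $m=k-n\geq1$ and
$$X=[\operatorname{Re}\mathbf x_1,\operatorname{Im}\mathbf x_1,\dots,\operatorname{Re}\mathbf x_N,\operatorname{Im}\mathbf x_N],\qquad \Lambda=\operatorname{diag}\begin{bmatrix}\alpha_j&\beta_j\\-\beta_j&\alpha_j\end{bmatrix}.$$
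The inverse quadratic eigenvalue problem asks for $M,C,K\in\mathcal S^n$ with
$$MX\Lambda^2+CX\Lambda+KX=0.$$
We consider three versions:

- **(P1)** $M\succ0$;
- **(P2)** $M\succ0$ and $K\succ0$;
- **(P3)** $M\succ0$, $C\succ0$ and $K\succ0$.

**Assumption (A).** The set $\Omega$ is fixed, $n\to\infty$, and $m/\sqrt n\to c\in(0,\infty)$. The eigenvalues are deterministic, and $N^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to $\mu$. The $\mathbf x_j$ are independent standard complex Gaussian vectors.

Put $p=\dim\mathcal S^m=m(m+1)/2$. Under (A),
$$2N/p\to t:=2/c^2.$$
"With high probability" (w.h.p.) means with probability tending to one.

## 3. Our Approach

### 3.1 Reduction to order $m$

Suppose that $\operatorname{rank}X=n$, and let the columns of $V\in\mathbb R^{k\times m}$ be a basis of $\ker X$. Define $v_j\in\mathbb C^m$ by letting $v_j^T$ be row $2j-1$ of $V$ minus $i$ times row $2j$.

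Call the data *regular* if, in addition, all $v_j\neq0$ and $\left[\begin{smallmatrix}X\\X\Lambda\end{smallmatrix}\right]$ has rank $k$. The last condition means that $[V,\Lambda V]$ has rank $2m$.

Under (A), $\ker X$ is uniformly distributed. So we may take the $v_j$ to be independent standard complex Gaussian vectors. For $m\le N$ the data are then almost surely regular, since the rank condition holds when $v_j=e_j$ for $j\le m$.

Let $\mathcal D=\{D\in\mathcal S^k:D\Lambda=\Lambda^TD\}$. Since the eigenvalues are distinct, $\mathcal D$ consists of the block diagonal matrices with blocks $\left[\begin{smallmatrix}\operatorname{Re}d_j&\operatorname{Im}d_j\\ \operatorname{Im}d_j&-\operatorname{Re}d_j\end{smallmatrix}\right]$, $d_j\in\mathbb C$. For a real rational function $u$, put
$$H(u):=V^TD\,u(\Lambda)V=\operatorname{Re}\sum_jd_ju(\lambda_j)v_jv_j^T .$$
Define
$$\mathcal U_1=\{\lambda\},\qquad \mathcal U_2=\{\lambda,-1/\lambda\},\qquad \mathcal U_3=\{u_\omega:0\le\omega\le\infty\},$$
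$$u_\omega(\lambda)=\frac{1+\omega^4}{\lambda^2+\omega^2}-\omega^2,\qquad u_\infty(\lambda)=-\lambda^2 .$$

**Theorem 1.** *For regular data, (P$i$) is solvable if and only if some $D\in\mathcal D$ satisfies $H(1)=0$ and $H(u)\succ0$ for all $u\in\mathcal U_i$. If there is a solution with $M\succ0$ and $K\succeq0$, then some $D$ satisfies $H(1)=0$, $H(\lambda)\succ0$ and $H(-1/\lambda)\succeq0$.*

The matrix $D$ comes from the orthogonality relations of [Datta–Elhay–Ram'97], and the criterion for (P1) is close to the construction in [Cai–Kuo–Lin–Xu'09].

**Proof.** Write $\hat M=X^TMX$, and similarly $\hat C,\hat K$. Solutions correspond to symmetric triples that vanish on $\ker X$ and satisfy $\hat M\Lambda^2+\hat C\Lambda+\hat K=0$.

Put $D=\hat C+\hat M\Lambda+\Lambda^T\hat M$. Then $D\Lambda=\Lambda^T\hat M\Lambda-\hat K$, so $D\in\mathcal D$. With the symmetric matrices $G=D\Lambda^{-1}$ and $P=2\hat M-G$, we have
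$$\hat M=\tfrac12(P+G),\qquad \hat C=-\tfrac12(P\Lambda+\Lambda^TP),\qquad \hat K=\tfrac12\Lambda^T(P-G)\Lambda,\tag{1}$$
$$(P+G)V=0,\qquad (P-G)\Lambda V=0.\tag{2}$$
Conversely, any $D\in\mathcal D$ and any symmetric $P$ satisfying (2) give a solution through (1).

*Necessity.* By (1) and (2),
$$H(1)=0,\qquad H(\lambda)=(X\Lambda V)^TM(X\Lambda V),\qquad H(-1/\lambda)=(X\Lambda^{-1}V)^TK(X\Lambda^{-1}V).$$
For $z=(i\omega-\Lambda)^{-1}V\xi$, the identity $H(1)=0$ gives
$$(1+\omega^4)\,z^*Dz=\xi^*H(u_\omega)\xi.\tag{3}$$
Also $z^*\hat Cz=z^*Dz$, because $z^*\hat M\Lambda z=i\omega z^*\hat Mz$ is imaginary. Hence $H(u_\omega)=Y_\omega^*CY_\omega$, where
$$Y_\omega=(1+\omega^4)^{1/2}X(i\omega-\Lambda)^{-1}V$$
extends continuously to $Y_\infty=-X\Lambda V$. By regularity, $X\Lambda^{\pm1}V$ and all $Y_\omega$ are injective. This proves all the necessity statements.

*Sufficiency for (P1).* The form $G$ is positive definite on $\operatorname{range}\Lambda V$, and the $G$-orthogonal complement of this space contains $\operatorname{range}V$. In this splitting write $G=\operatorname{diag}(G_+,G')$. Take $P=\operatorname{diag}(G_+,E-G')$, where $E\succeq0$ has kernel $\operatorname{range}V$.

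*Sufficiency for (P2).* Now $G$ is also negative definite on $\operatorname{range}V$. So $G=\operatorname{diag}(G_+,-G_-,G_0)$ with respect to $\operatorname{range}\Lambda V$, $\operatorname{range}V$ and their $G$-orthogonal complement, with $G_\pm\succ0$. Take $P=\operatorname{diag}(G_+,G_-,P_0)$ with $P_0\succ\pm G_0$.

*Sufficiency for (P3).* Choose $\varepsilon>0$ with $H(u_\omega)\succeq\varepsilon Y_\omega^*Y_\omega$ on $[0,\infty]$. By (3), $z^*(D-\varepsilon X^TX)z\ge0$ for all $z$ of the above form.

The pair $(\Lambda,V)$ is controllable, since all $v_j\ne0$, and $\Lambda$ has no imaginary eigenvalues. Under these conditions the Kalman–Yakubovich–Popov lemma [Rantzer'96] gives a symmetric $\hat M$ with
$$\hat MV=0,\qquad \hat C:=D-\hat M\Lambda-\Lambda^T\hat M\succeq\varepsilon X^TX .$$
Since $V^T\hat CV=H(1)=0$, we have $\hat CV=0$. So $P=2\hat M-G$ satisfies (2). The Lyapunov equation in (1), stability and regularity give $P\succ0$.

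As in the theory of reciprocal systems [Willems'72], put $\tilde P=GP^{-1}G$. It satisfies (2), and
$$\tilde P\Lambda+\Lambda^T\tilde P=GP^{-1}(P\Lambda+\Lambda^TP)P^{-1}G\preceq0 .$$
Moreover,
$$\tfrac12(P+\tilde P)\pm G=\tfrac12(P\pm G)P^{-1}(P\pm G)\succeq0.$$
Thus $\frac12(P+\tilde P)$ gives a solution with $C\succ0$ and $M,K\succeq0$.

Finally, for $\operatorname{Re}\lambda<0$,
$$-\frac1\lambda=\frac2\pi\int_0^\infty\frac{d\omega}{\lambda^2+\omega^2},\qquad \lambda=\frac2\pi\int_0^\infty\Big(\frac{\omega^2}{\lambda^2+\omega^2}-1\Big)d\omega .$$
Hence $H(-1/\lambda)\succ0$ and $H(\lambda)\succ0$, so (P2) is solvable. Adding a small multiple of a solution of (P2) completes the proof. ∎

### 3.2 The dual problem

Let $\mathcal U$ be a compact subset of $\mathcal U_2$ or of $\mathcal U_3$, possibly empty. Let $\mathcal C(\mathcal U)$ be the cone of finite sums
$$y(\lambda)=B+\sum_\ell u_\ell(\lambda)W_\ell,\qquad B\in\mathcal S^m,\quad u_\ell\in\mathcal U,\quad W_\ell\in\mathcal S^m_+ .$$
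Put $W=\sum_\ell W_\ell$ and
$$\mathcal A_j(y)=p^{-1/2}\,v_j^Ty(\lambda_j)v_j\in\mathbb C .$$

In $\mathbb C^N$, consider the compact convex hull of the vectors $(u(\lambda_j)v_j^TWv_j)_j$ with $u\in\mathcal U_i$, $W\succeq0$, $\operatorname{tr}W=1$. The conditions of Theorem 1 say that $(d_j)$ strictly separates this set from the subspace $\{(v_j^TBv_j)_j:B\in\mathcal S^m\}$. Therefore:

> (P$i$) is unsolvable if and only if some $y\in\mathcal C(\mathcal U_i)$ with $W\ne0$ satisfies $\mathcal A_j(y)=0$ for all $j$.

Fix a compact neighborhood $\Omega'$ of $\Omega$ in the open quadrant. Let $\|y\|_b^2$ be the area average of $\|y(\lambda)\|^2$ over $\Omega'$. On $\Omega'$, the functions $u\in\mathcal U$ are uniformly bounded and $\operatorname{Im}u$ is uniformly positive. Since $-W\preceq Y\preceq W$ implies $\|Y\|\le\|W\|$, we obtain
$$\|y(\lambda)\|\asymp\|B\|+\|W\|\asymp\|y\|_b\qquad(y\in\mathcal C(\mathcal U),\ \lambda\in\Omega').\tag{4}$$

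Now let $F=\{u_1,\dots,u_r\}\subset\mathcal U$ be finite. Identify $\mathcal C(F)$ with the cone $\mathcal S^m\times(\mathcal S^m_+)^r$ in $\mathcal Y=(\mathcal S^m)^{r+1}$. Matrices of order $r+1$, indexed from $0$, act on $\mathcal Y$ blockwise. Put
$$w(\lambda)=(1,u_1(\lambda),\dots,u_r(\lambda))^T,\qquad \Sigma_\lambda=\operatorname{Re}\big(w(\lambda)w(\lambda)^*\big).$$
Let $\Sigma_b$ be the average of $\Sigma_\lambda$ over $\Omega'$. Then
$$\|y(\lambda)\|^2=\langle y,\Sigma_\lambda y\rangle,\qquad \|y\|_b^2=\langle y,\Sigma_by\rangle .$$
The entries of $w$ are linearly independent, so $\Sigma_b\succ0$. The mean value inequality gives $\Sigma_\lambda\lesssim\Sigma_b$ for $\lambda\in\Omega$.

For a Gaussian element $h_b\sim N(0,\Sigma_b)$ of $\mathcal Y$, we claim that
$$\mathbb E\Big(\sup_{y\in\mathcal C(F),\ \|y\|_b\le1}\langle h_b,y\rangle\Big)^2\lesssim p.\tag{5}$$
To see this, order $F$ by $\omega$ if $F\subset\mathcal U_3$, and sum by parts. By (4), the supremum is at most a constant times
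$$\|h_{b,0}\|+\|h_{b,r}\|+\sum_{1\le\ell<r}\|h_{b,\ell+1}-h_{b,\ell}\|.$$
The $\ell$-th term of the sum has $L^2$ norm $\sqrt p\,\|u_{\ell+1}-u_\ell\|_b$, and the curve $\omega\mapsto u_\omega$ has finite length. This proves (5).

All constants in this subsection are independent of $F$ and $m$.

### 3.3 The value function and the threshold

Fix $F$ and $\eta\ge0$. Let $\theta=(\Gamma,R)$ be a pair of positive definite matrices of order $r+1$. For $0\le j\le N$, define
$$\Psi_j(z)=\max_{y\in\mathcal C(F)}\Big\{\langle z,y\rangle-\tfrac12\langle y,Ry\rangle-\frac1{2\eta}\sum_{i\le j}|\mathcal A_i(y)|^2\Big\},$$
$$f_j(\theta)=p^{-1}\,\mathbb E_h\Psi_j(h),\qquad h\sim N(0,\Gamma).$$
For $\eta=0$, the penalty stands for the constraints $\mathcal A_i(y)=0$. In that case, with $R=I$, this is the conic least squares problem of [Bai–Chu–Sun'07] with a Gaussian target.

The maximizer $\hat y(z)=\nabla\Psi_j(z)$ is Lipschitz and vanishes at $0$. Its Jacobian $J(z)$ exists almost everywhere and satisfies $0\preceq J\preceq R^{-1}$. Define positive semidefinite matrices $T_j(\theta)$ and $Q_j(\theta)$ by requiring, for all $\Sigma\in\mathcal S^{r+1}$,
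$$\operatorname{tr}(T_j\Sigma)=p^{-1}\mathbb E_h\operatorname{tr}(J(h)\Sigma),\qquad \operatorname{tr}(Q_j\Sigma)=p^{-1}\mathbb E_h\langle\hat y(h),\Sigma\hat y(h)\rangle .$$

Suppose that $(h,h')$ is jointly Gaussian with symmetric cross-covariance $\Sigma$. Gaussian integration by parts gives
$$p^{-1}\mathbb E\langle h',\hat y(h)\rangle=\operatorname{tr}(T_j\Sigma).\tag{6}$$
Together with the envelope theorem and homogeneity, it also gives
$$\nabla f_j=\tfrac12(T_j,-Q_j),\qquad 2f_j=\operatorname{tr}(T_j\Gamma).$$

Write $h=\Gamma^{1/2}g$ with $g$ standard Gaussian. By strong concavity, $\hat y(\Gamma^{1/2}g)$ is locally Lipschitz in $\theta$ with constant $O(\|g\|)$. The entries of $\Gamma T_j$ are $p^{-1}\mathbb E\langle h_\ell,\hat y_{\ell'}\rangle$. Hence *$(T_j,Q_j)$ is bounded and Lipschitz on compact convex sets of $\theta$, uniformly in $j$, $m$, $\eta$ and the $v_i$.*

**Lemma 1.** *As $m\to\infty$, $(T_0,Q_0)$ converges locally uniformly to a pair $(T,Q)$ that depends only on $r$ and $\theta$. Put*
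$$s_\lambda=\operatorname{tr}(T\Sigma_\lambda),\qquad q_\lambda=\operatorname{tr}(Q\Sigma_\lambda).$$
*Then $s_\lambda\ge1/R_{00}$ and $\operatorname{tr}(T\Gamma)=\operatorname{tr}(QR)$.*

**Proof.** For $j=0$, $\hat y$ is the limit of the iteration $y\mapsto\Pi_{\mathcal C(F)}(y+\tau(h-Ry))$, started at $0$. For small $\tau$, this is a contraction with a rate independent of $m$.

Each iterate is formed from $r+1$ independent Gaussian symmetric matrices by linear combinations and positive parts. After division by $\sqrt m$, their operator norms are bounded w.h.p. So the positive part may be approximated uniformly by polynomials. Normalized traces of polynomials in these matrices converge, by asymptotic freeness [Anderson–Guionnet–Zeitouni'10, §5.4]. Thus $f_0$ converges, and the uniform Lipschitz bound gives convergence of its gradient.

Eliminating the free block $B$ gives
$$J=R_{00}^{-1}e_0e_0^T+L^T\tilde JL,\qquad \tilde J\succeq0,\qquad LRL^T=\tilde R.\tag{7}$$
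Here $\tilde R$ is the Schur complement of $R_{00}$, $(Lz)_\ell=z_\ell-R_{\ell0}z_0/R_{00}$, and $\tilde J$ is the Jacobian of the reduced problem. Since $(\Sigma_\lambda)_{00}=1$, we get $s_\lambda\ge1/R_{00}$. The last identity follows from $\langle h,\hat y\rangle=\langle\hat y,R\hat y\rangle$. ∎

We can now define the threshold:
$$t_*(F)=\sup\Big\{t:\ \exists\,\theta\ \text{with}\ \ \Gamma\succ t\!\int\frac{q_\lambda}{s_\lambda^2}\Sigma_\lambda\,d\mu,\quad R\succ t\!\int\frac{\Sigma_\lambda}{s_\lambda}\,d\mu\Big\},\tag{8}$$
$$t_*(\mathcal U)=\sup\{t_*(F):F\subset\mathcal U\text{ finite}\}.$$
These numbers are positive, and they depend only on $\mu$ and the set of functions.

### 3.4 One eigenpair, one Newton step

In §§3.4–3.5, constants may depend on $F$, $\eta$ and a compact set containing $\theta$. The letter $\gamma$ denotes a small positive constant.

We use two standard facts about a polynomial $Z$ of fixed degree $d$ in Gaussian variables [Janson'97, Chs. 5–6]. All its $L^a$ norms are comparable, and
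$$\mathbb P\big(|Z-\mathbb EZ|>\tau\sqrt{\operatorname{Var}Z}\big)\lesssim e^{-\gamma\tau^{2/d}} .$$

**Lemma 2.** *Condition on $v_1,\dots,v_j$. Put $\lambda=\lambda_{j+1}$, $s=\operatorname{tr}(T_j\Sigma_\lambda)$ and $q=\operatorname{tr}(Q_j\Sigma_\lambda)$. Suppose that $s+\eta\ge s_0$ for a fixed $s_0>0$. Then $\Delta=p\,(f_j(\theta)-f_{j+1}(\theta))$ satisfies*
$$\mathbb E\Delta=\frac q{s+\eta}+O(m^{-1/10}),\qquad \mathbb E\Delta^2=O(1).$$

**Proof.** Write $\mathcal A=\mathcal A_{j+1}$ and $v=v_{j+1}$, and regard $\mathbb C$ as $\mathbb R^2$. The objective is strongly concave, so duality gives
$$\Psi_{j+1}(h)-\Psi_j(h)=\inf_{\zeta\in\mathbb C}\Big\{\psi(\zeta)+\frac\eta2|\zeta|^2\Big\},\qquad \psi(\zeta)=\Psi_j(h+\mathcal A^*\zeta)-\Psi_j(h).\tag{9}$$

For complex symmetric $Y$, we have $\mathbb E|v^TYv|^2=2\|Y\|^2$ and $\mathbb E(v^TYv)^2=0$. Hence $a=\mathcal A^*\zeta$ has covariance $\Sigma_\lambda/p$ whenever $|\zeta|=1$. The gradient $b=\nabla\psi(0)=\mathcal A(\hat y(h))$ satisfies
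$$\mathbb E|b|^2=2q,\qquad \mathbb E|b|^4=O(1).$$
We show that $\psi$ is nearly quadratic with Hessian $sI$.

*Step 1: the trace concentrates.* Put $U(g)=\Gamma^{-1/2}\Sigma_\lambda\hat y(\Gamma^{1/2}g)$. This map is Lipschitz, and $\operatorname{div}U=\operatorname{tr}(J(h)\Sigma_\lambda)$. For small $|\tau|$, the map $g\mapsto g+\tau U(g)$ is a bi-Lipschitz bijection. Changing variables gives
$$\mathbb E\Big[\det(I+\tau\nabla U)\,e^{-\tau\langle g,U\rangle-\tau^2\|U\|^2/2}\Big]=1 .$$
Here $\log\det(I+\tau\nabla U)\ge\tau\operatorname{div}U-O(\tau^2p)$.

The ball $\|g\|^2\le2(r+1)p$ has probability $1-O(e^{-\gamma p})$. On it, $\|U\|^2=O(p)$, and the function $\langle g,U\rangle$ is $O(\sqrt p)$-Lipschitz. The mean of this function is $ps$.

Apply Markov's inequality to the displayed identity, with $\tau=\pm\gamma m^{-1/4}$. Apply Gaussian concentration to $\langle g,U\rangle$. Together they give
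$$\mathbb P\big(|p^{-1}\operatorname{tr}(J(h)\Sigma_\lambda)-s|>m^{-1/4}\big)\lesssim e^{-\gamma m}.$$

*Step 2: quadratic forms concentrate.* Fix a symmetric operator $J$ of norm $O(1)$, and a unit $\zeta$. Then $\langle a,Ja\rangle$ is a polynomial of degree four in $v$, with mean $p^{-1}\operatorname{tr}(J\Sigma_\lambda)$. Its gradient is $O(\|v\|^3/p)$, so its variance is $O(1/m)$ by the Poincaré inequality.

Taking $J=I$ shows that $\|\mathcal A\|=O(1)$ outside an event of probability $O(e^{-\gamma m^{1/8}})$. We discard that event. Since $h$ and $v$ are independent, Step 1 gives
$$\mathbb P\big(|\langle a,J(h)a\rangle-s|>2m^{-1/4}\big)\lesssim e^{-\gamma m^{1/8}}.\tag{10}$$

*Step 3: shifting $h$.* Put $\rho=m^{1/20}$. Given $v$ and $0\le\tau\le\rho$, the density of $h+\tau a$ relative to the law of $h$ has second moment $e^{O(\rho^2)}$. Since $\rho^2=o(m^{1/8})$, the Cauchy–Schwarz inequality shows that (10) also holds with $J(h+\tau a)$.

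Insert this in Taylor's formula with integral remainder, and use Fubini's theorem and Markov's inequality. For each fixed $|\zeta|\le\rho$ we obtain
$$\psi(\zeta)=\langle b,\zeta\rangle+\tfrac s2|\zeta|^2+O(m^{-1/4}\rho^2)\tag{11}$$
outside an event of probability $O(e^{-\gamma m^{1/8}})$.

Also $|b|\le m^{1/40}$ outside an event of probability $O(e^{-\gamma m^{1/40}})$. When this bound holds, $\psi$ is $O(\rho)$-Lipschitz on the disc. A net of spacing $1/m$ makes (11) uniform on the disc.

*Step 4: conclusion.* On the remaining event, the convex function in (9) is positive on $|\zeta|=\rho$ and zero at the origin. Its infimum is therefore attained in the disc, and equals
$$-\frac{|b|^2}{2(s+\eta)}+O(m^{-3/20}).$$
On the exceptional events, use $0\le\Psi_j(h)-\Psi_{j+1}(h)\lesssim\|g\|^2$. Taking expectations proves both claims. ∎

### 3.5 Following a characteristic

Fix positive semidefinite $T^\circ,Q^\circ$, and put $s_\lambda^\circ=\operatorname{tr}(T^\circ\Sigma_\lambda)$ and $q^\circ_\lambda=\operatorname{tr}(Q^\circ\Sigma_\lambda)$. Assume that $s^\circ_\lambda+\eta>0$ on $\Omega$. Consider a deterministic path that stays in a fixed compact convex set of positive definite pairs and satisfies
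$$\theta_{j+1}=\theta_j-\frac2p\left(\frac{q_\lambda^\circ\,\Sigma_\lambda}{(s_\lambda^\circ+\eta)^2},\ \frac{\Sigma_\lambda}{s_\lambda^\circ+\eta}\right),\qquad\lambda=\lambda_{j+1}.\tag{12}$$
Let $\epsilon_j$ be the distance from $(T_j,Q_j)(\theta_j)$ to $(T^\circ,Q^\circ)$.

**Lemma 3.** *Let $N=O(p)$.*

1. *If $\epsilon_0\to0$, then $\epsilon_N\to0$ in probability.*
2. *If $\eta>0$, then $\epsilon_0\lesssim\epsilon_N+m^{-1/20}$ w.h.p.*

**Proof.** If $\eta>0$, call every index *good*. If $\eta=0$, call $j$ good when $\epsilon_j\le\bar\epsilon$. Choose $\bar\epsilon$ and $\varrho_0$ so small that Lemma 2 applies at $\theta_{j+1}+\xi$ for all good $j$ and all $|\xi|\le\varrho_0$.

For such $j$ and $\xi$, first move the parameter and then add the constraint. Write $S=s+\eta$ and $S^\circ=s^\circ_\lambda+\eta$, with $s,q$ evaluated at $\theta_{j+1}+\xi$. Up to $O(m^{-1/10})$, the conditional mean of $p\,[f_{j+1}(\theta_{j+1}+\xi)-f_j(\theta_j+\xi)]$ is
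$$\frac q{S^\circ}-\frac{q_\lambda^\circ s}{(S^\circ)^2}-\frac qS=-\frac{q_\lambda^\circ s_\lambda^\circ}{(S^\circ)^2}+\frac{S-S^\circ}{S^\circ}\Big(\frac qS-\frac{q_\lambda^\circ}{S^\circ}\Big).\tag{13}$$
The first term on the right does not depend on $\xi$. The second is $O((\epsilon_j+|\xi|+1/p)^2)$. The conditional variance is $O(1)$.

Let $\xi$ range over $0$ and the vectors $\varrho e$, where $e$ belongs to an orthonormal basis and $\varrho$ is dyadic in $[m^{-1/20},\varrho_0]$. There are $O(\log m)$ choices. For each, sum the centered increments of $f_j(\theta_j+\xi)$ over the good indices. By Doob's inequality, w.h.p. all these martingales stay below $m^{-1/2}$ in absolute value.

Work on this event. Let $0<j'-j\le\tau p$, with $j,\dots,j'-1$ good, and let $E=\max_{j\le i\le j'}\epsilon_i$. Sum (13) at $\xi=\varrho e$ and at $\xi=0$, and subtract. The gradients are uniformly Lipschitz, so difference quotients approximate them within $O(\varrho)$. This gives
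$$|\epsilon_{j'}-\epsilon_j|\lesssim\varrho+\frac{\tau(E+\varrho)^2+m^{-1/10}}{\varrho}.$$
Choose $\varrho\asymp\max(\sqrt\tau E,m^{-1/20})$. The right side becomes $O(\sqrt\tau E+m^{-1/20})$.

Fix $\tau$ small. On every such window we then have
$$\max_i\epsilon_i\le2\min_i\epsilon_i+O(m^{-1/20}).$$
A bounded number of windows covers $[0,N]$, which proves (2). If $\epsilon_0\to0$, the same estimate shows that no first bad index can occur, which proves (1). ∎

For $\eta>0$, consider the following system for $\theta=(\Gamma,R)$:
$$\Gamma=\Sigma_b+t\int\frac{q_\lambda\Sigma_\lambda}{(s_\lambda+\eta)^2}\,d\mu,\qquad R=\Sigma_b+t\int\frac{\Sigma_\lambda}{s_\lambda+\eta}\,d\mu.\tag{14}$$
For a solution, put $\delta=\operatorname{tr}(T\Sigma_b)>0$ and $\kappa=\eta R_{00}$.

**Lemma 4.** *Let $2N/p\to t>0$ and $\eta>0$. System (14) has a solution. The distance from $2f_N(\Sigma_b,\Sigma_b)$ to the set of values $\delta$ of its solutions tends to zero in probability. Every solution satisfies*
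$$\kappa\le\eta+O\big(\sqrt{t\eta/\delta}\big),\qquad t\le(1+\kappa)^2\,t_*(F),\qquad \frac t{1+\kappa}\le\operatorname{tr}(TR)\le t+\delta.\tag{15}$$
*The implied constant in (15) is independent of $F$.*

**Proof.** The pair $(T_N,Q_N)(\Sigma_b,\Sigma_b)$ is bounded. Let $(T^\circ,Q^\circ)$ lie in the support of a subsequential limit of its law. Run (12) backward from $\theta_N=(\Sigma_b,\Sigma_b)$. Then $\theta_0$ converges to the right side of (14), formed with $s^\circ$ and $q^\circ$.

Along the subsequence, $\epsilon_N$ is smaller than any given positive number with probability bounded below. Since $\epsilon_0$ is deterministic, Lemma 3(2) forces $\epsilon_0\to0$. By Lemma 1, $\lim\theta_0$ solves (14), and its pair $(T,Q)$ equals $(T^\circ,Q^\circ)$. As $2f_N(\Sigma_b,\Sigma_b)=\operatorname{tr}(T_N\Sigma_b)$, the first two claims follow.

Now take any solution. Substituting (14) in $\operatorname{tr}(T\Gamma)=\operatorname{tr}(QR)$ gives
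$$\delta=\operatorname{tr}(Q\Sigma_b)+t\eta\int\frac{q_\lambda}{(s_\lambda+\eta)^2}\,d\mu .$$
Since $\Gamma\succeq\Sigma_b$, we can write $h$ as $h_b$ plus an independent Gaussian element. Then (5) and (6) give $\delta^2\lesssim\operatorname{tr}(Q\Sigma_b)$. By (4), $q_\lambda\gtrsim\delta^2$. Therefore
$$t\eta\int(s_\lambda+\eta)^{-2}d\mu\lesssim1/\delta .$$
Since $\kappa=\eta+t\eta\int(s_\lambda+\eta)^{-1}d\mu$, the first bound in (15) follows by Cauchy–Schwarz.

Lemma 1 gives $s_\lambda+\eta\le(1+\kappa)s_\lambda$. So $\theta$ is admissible in (8) for $t/(1+\kappa)^2$, which is the second bound. The third follows from
$$\operatorname{tr}(TR)=\delta+t\int\frac{s_\lambda}{s_\lambda+\eta}\,d\mu.\qquad∎$$

If $t>t_*(\mathcal U)$, the second bound in (15) keeps $\kappa$ away from zero. The first then gives, for all small $\eta$,
$$\delta\lesssim\eta,\qquad\text{uniformly over finite }F\subset\mathcal U\text{ and all solutions of (14)}.\tag{16}$$

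## 4. Main Results

Put $c_i(\mu)=\sqrt{2/t_*(\mathcal U_i)}$, with $t_*$ given by (8).

**Theorem 2.** *Under Assumption (A), for $i=1,2,3$,*
$$\mathbb P\big(\text{(P}i\text{) is solvable}\big)\longrightarrow\begin{cases}1,&c<c_i(\mu),\\0,&c>c_i(\mu).\end{cases}$$
*The statement for (P2) remains true if $K\succ0$ is relaxed to $K\succeq0$. For every $\mu$ with compact support in the open quadrant,*
$$c_1(\mu)=\sqrt{4/3},\qquad 1\le c_2(\mu)\le\sqrt{4/3},\qquad 0<c_3(\mu)\le c_2(\mu).$$
*If $\mu$ is a point mass, all three constants equal $\sqrt{4/3}$. Over all such $\mu$, $\inf c_2=1$ and $\inf c_3=0$.*

We first locate the transition for the dual problem, and then evaluate the constants.

**Proposition 1.** *Let $m\to\infty$ and $2N/p\to t\in(0,\infty)$. Let the $v_j$ be independent standard complex Gaussian vectors. Let $\lambda_j\in\Omega$ have limiting distribution $\mu$; they need not be distinct. Then w.h.p. the equations $\mathcal A_j(y)=0$, $j\le N$, have a nonzero solution in $\mathcal C(\mathcal U)$ if $t<t_*(\mathcal U)$, and have none if $t>t_*(\mathcal U)$.*

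**Proof.** *The case $t<t_*(\mathcal U)$.* Choose $F$ and $\theta_0$ admissible in (8) for $t$. Take $\eta=0$ and $(T^\circ,Q^\circ)=(T,Q)(\theta_0)$. By the strict inequalities in (8), the decreasing path (12) ends at a pair with a positive definite limit.

Lemmas 1 and 3(1) show that $2f_N(\theta_N)=\operatorname{tr}(T_N\Gamma_N)$ converges in probability to a positive number. If the only solution were $y=0$, this value would be zero.

*The case $t>t_*(\mathcal U)$.* We use the following consequence of [Adamczak et al.'11, Theorem 1]. Let $O(p)$ independent isotropic vectors $Z_j\in\mathbb R^p$ have uniformly subexponential marginals. Suppose that $\max_j\|Z_j\|=O(\sqrt p)$ with probability at least $1-e^{-\sqrt p}$. Then $\|\sum_jZ_jZ_j^T\|_{\rm op}=O(p)$ with probability at least $1-2e^{-\gamma\sqrt p}$.

This applies to $\operatorname{Re}(v_jv_j^T)$ and to $\operatorname{Im}(v_jv_j^T)$. Combine it with the mean value inequality for $v_j^Te(\lambda)v_j$. For all holomorphic functions $e$ with complex symmetric values, we get
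$$\sum_j|\mathcal A_j(e)|^2\le\beta^2\|e\|_b^2.\tag{17}$$
Here $\beta=O(1)$ w.h.p. Also $\mathbb E\beta=O(1)$, since $\mathbb E\beta^2$ is polynomially bounded in $m$.

Fix $\varepsilon>0$ with $t-2\varepsilon>t_*(\mathcal U)$. Reserve a set $\mathcal J$ of $\lfloor\varepsilon p\rfloor$ indices, so that the other eigenvalues still have limiting distribution $\mu$. A random choice shows that such sets exist.

Fix a small $\eta>0$. Let $F\subset\mathcal U$ be a finite $\sigma$-net in the uniform norm on $\Omega'$, where $\sigma$ will be chosen later. The constants below do not depend on $F$, $\sigma$ or $\eta$. Put
$$\mathcal K=\Big\{y\in\mathcal C(F):\ \|y\|_b\le1,\ \sum_{j\notin\mathcal J}|\mathcal A_j(y)|^2\le\eta\Big\}.$$
Consider the penalized problem for the unreserved indices at $\theta=(\Sigma_b,\Sigma_b)$. Testing it on multiples of $y\in\mathcal K$ shows that its value is at least $\frac14(\sup_{\mathcal K}\langle h_b,y\rangle)^2$. By Lemma 4 and (16), w.h.p.
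$$\mathbb E_{h_b}\sup_{y\in\mathcal K}\langle h_b,y\rangle\lesssim\sqrt{\eta p}.\tag{18}$$

Condition on unreserved vectors for which (18) holds. For $j\in\mathcal J$, put $\xi_j(y)=\operatorname{Re}\mathcal A_j(y)$. By (4) and the comparison of moments, $\mathbb E|\xi_j(y)|\gtrsim p^{-1/2}\|y\|_b$ on $\mathcal C(F)$.

Let $g_j$ be independent standard normal variables. Symmetrization and contraction give the first inequality below. The Sudakov–Fernique inequality, with (17) for the reserved indices and (18), gives the second:
$$\mathbb E\sup_{y\in\mathcal K}\sum_{j\in\mathcal J}\big(\mathbb E|\xi_j(y)|-|\xi_j(y)|\big)\lesssim\mathbb E\sup_{y\in\mathcal K}\sum_{j\in\mathcal J}g_j\xi_j(y)\lesssim\sqrt{\eta p}.$$
The first supremum is nonnegative because $0\in\mathcal K$. By Markov's inequality, with probability $1-O(\sqrt\eta/\varepsilon)-o(1)$,
$$\sum_{j\in\mathcal J}|\xi_j(y)|\gtrsim\varepsilon\sqrt p\qquad\text{for all }y\in\mathcal K\text{ with }\|y\|_b\ge\tfrac14 .\tag{19}$$

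Suppose now that $y\in\mathcal C(\mathcal U)$ solves all the equations and $\|y\|_b=\frac12$. Replace each $u_\ell$ by a nearest element of $F$, and call the result $y_F$. The real and imaginary parts of $y-y_F$ lie between $-\sigma W$ and $\sigma W$. Hence $\|y-y_F\|_b\lesssim\sigma$ by (4). By (17), w.h.p. $\sum_j|\mathcal A_j(y_F)|^2\lesssim\sigma^2$.

For $\sigma$ small in terms of $\eta$ and $\varepsilon$, the element $y_F$ lies in $\mathcal K$ and violates (19). So a nonzero solution exists with probability at most $O(\sqrt\eta/\varepsilon)+o(1)$. Let $\eta\downarrow0$. ∎

**Proposition 2.** *Let $\mu$ have compact support in the open quadrant.*

1. *$t_*(\emptyset)=1$, and $t_*(\{u\})=3/2$ for every $u\in\mathcal U_2\cup\mathcal U_3$.*
2. *$t_*(\mathcal U_2)\le2$.*
3. *$t_*(\mathcal U_3)<\infty$. If $\mu$ is a point mass, then $t_*(\mathcal U_2)=t_*(\mathcal U_3)=3/2$.*
4. *$\sup_\mu t_*(\mathcal U_2)=2$ and $\sup_\mu t_*(\mathcal U_3)=\infty$.*

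**Proof.** Let $\Pi$ be the projection onto $\mathcal S^m_+$. By (7),
$$\operatorname{tr}(TR)=1+\lim_{m\to\infty} p^{-1}\mathbb E\operatorname{tr}(\tilde J\tilde R).$$

*(1)* For $r=0$ we have $\operatorname{tr}(TR)=1$. For $r=1$, $\tilde J\tilde R=\Pi'(Z)$ for a centered Gaussian matrix $Z$. Since $\Pi'(Z)+\Pi'(-Z)=I$, we have $\operatorname{tr}(TR)=3/2$.

Taking the trace of the last inequality in (8) against $T$ shows that $t_*$ is at most this value. For $t>t_*$, (15) and (16) give $\operatorname{tr}(TR)\le t+O(\eta)$. This proves equality.

*(2)* By (1), it suffices to treat $F=\mathcal U_2$. Let $t<t_*(F)$. For $\eta=0$, the function $f_N$ is increasing in $\Gamma$, decreasing in $R$, and homogeneous in each. So the first part of Proposition 1's proof gives $f_N(\Sigma_b,\Sigma_b)\gtrsim1$ w.h.p. Passing to $\eta>0$ only increases $f_N$.

By Lemma 4, (14) has solutions with $\delta$ bounded below as $\eta\downarrow0$. For these solutions $\kappa\to0$. By (15), it remains to show that $\operatorname{tr}(TR)\le2$.

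Up to a positive factor, $R=\int\Sigma_\lambda\,d\nu$ for a probability measure $\nu$ on the quadrant. Put $\chi=|\operatorname{Re}\lambda|/|\lambda|\in(0,1)$. By Cauchy–Schwarz,
$$\tilde R_{12}=\int(1-2\chi^2)\,d\nu+\int\chi|\lambda|\,d\nu\int\frac{\chi}{|\lambda|}\,d\nu\ \ge\ \Big(1-\int\chi\,d\nu\Big)^2\ge0 .$$
After rescaling $W_1$ and $W_2$, we may assume that $\tilde R=\left[\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right]$ with $0\le\rho<1$. With $\tilde h=Lh$ rescaled accordingly, the optimality conditions are
$$W_\ell=\Pi(Z_\ell),\qquad Z_1=\tilde h_1-\rho W_2,\qquad Z_2=\tilde h_2-\rho W_1 .$$

The pair $\tilde h$ is a Lipschitz function of $(Z_1,Z_2)$, so both $Z_\ell$ are almost surely nonsingular. Put $J_\ell=\Pi'(Z_\ell)$, so that $0\preceq J_\ell\preceq I$. Differentiating the optimality conditions and expanding in $\rho$ gives
$$\operatorname{tr}(\tilde J\tilde R)=\operatorname{tr}J_1+\operatorname{tr}J_2-\sum_{a\ge1}\rho^{2a}\operatorname{tr}\big[(I-J_1)(J_1J_2)^a+(I-J_2)(J_2J_1)^a\big].$$
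Each trace in the sum is nonnegative. Indeed, $(I-J_1)J_1$ and $J_2(J_1J_2)^{a-1}$ are both positive semidefinite, and likewise with the indices exchanged.

By Löwner's formula, the eigenvalues of $\Pi'(Z)$ are the divided differences of $x\mapsto x_+$ at pairs of eigenvalues of $Z$. These are nondecreasing in each argument. Since $Z_\ell\preceq\tilde h_\ell$, Weyl's inequalities give
$$\mathbb E\operatorname{tr}J_\ell\le\mathbb E\operatorname{tr}\Pi'(\tilde h_\ell)=p/2 .$$
Thus $\operatorname{tr}(TR)\le2$.

*(3)* Let $\theta$ be admissible in (8) for $t$. The inequality for $\Gamma$ allows us to couple $h$ with $h'\sim N(0,t\int\Sigma_\lambda d\mu)$, with cross-covariance $t\int(\sqrt{q_\lambda}/s_\lambda)\Sigma_\lambda\,d\mu$. By (6),
$$t\int\sqrt{q_\lambda}\,d\mu=\lim_{m\to\infty} p^{-1}\mathbb E\langle h',\hat y\rangle.\tag{20}$$
By (4), the left side is $\gtrsim t\sqrt{\operatorname{tr}(Q\Sigma_b)}$. By (5) and $\Sigma_\lambda\lesssim\Sigma_b$, the right side is $\lesssim\sqrt{t\operatorname{tr}(Q\Sigma_b)}$. Since $Q\ne0$, we get $t\lesssim1$, uniformly in $F$.

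If $\mu$ is the point mass at $\lambda_0$, then
$$\langle h',y\rangle=\sqrt t\,\big(\langle g_1,\operatorname{Re}y(\lambda_0)\rangle+\langle g_2,\operatorname{Im}y(\lambda_0)\rangle\big)$$
with $g_1,g_2$ standard Gaussian in $\mathcal S^m$. We have $\operatorname{Im}\hat y(\lambda_0)\succeq0$ and $\mathbb E(\|g_1\|^2+\|\Pi g_2\|^2)=3p/2$. So (20) gives $t\sqrt{q_{\lambda_0}}\le\sqrt{3t/2}\,\sqrt{q_{\lambda_0}}$, that is, $t\le3/2$. The reverse bound follows from (1).

*(4)* Multiplying the functions in $F$ by positive constants does not change $t_*(F)$. Suppose that $\mu$ has $r$ atoms $\lambda^{(1)},\dots,\lambda^{(r)}$ of equal mass. Suppose also that, along a family of such measures, the rescaled values $u_\ell(\lambda^{(a)})$ tend to $i$ for $a=\ell$ and to $0$ otherwise. Then $\Sigma_{\lambda^{(a)}}\to e_0e_0^T+e_ae_a^T$.

Take $\Gamma=R=\operatorname{diag}(1,1/r,\dots,1/r)$. The blocks decouple, and both $T$ and $Q$ have diagonal $(1,r/2,\dots,r/2)$. Hence $s_\lambda$ and $q_\lambda$ tend to $1+r/2$ at each atom. Both integrals in (8) tend to $R/(1+r/2)$, and so
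$$\liminf t_*(F)\ge1+r/2 .$$

For $\mathcal U_2$, take $r=2$ and the atoms $\varrho^{\pm1}e^{i\vartheta}$, with $\varrho\to\infty$ and $\vartheta\downarrow\pi/2$. Use the functions $\lambda/\varrho$ and $-1/(\varrho\lambda)$.

For $\mathcal U_3$, take any $r$ and the atoms $-\zeta+i\omega$, $\omega=1,\dots,r$, with $\zeta\downarrow0$. Use the functions $2\zeta\omega\,u_\omega/(1+\omega^4)$. ∎

**Proof of Theorem 2.** Recall that $t=2/c^2$. If $c<c_i(\mu)$, then $t>t_*(\mathcal U_i)$. By Proposition 1 and §3.2, (P$i$) is solvable w.h.p.

Let $c>c_i(\mu)$. Since $t_*(\mathcal U_i)\ge3/2$, we can choose $t'$ with $\max(t,1)<t'<t_*(\mathcal U_i)$. Append independent constraints with the same limiting eigenvalue distribution until $2N/p\to t'$.

By Proposition 1, the enlarged system has a nonzero solution in $\mathcal C(\mathcal U_i)$ w.h.p. Since $t'>t_*(\emptyset)$, it has no nonzero solution with $W=0$. The solution also satisfies the original equations, so (P$i$) is unsolvable.

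Next let $t<t_*(\mathcal U_2)$, and allow $K\succeq0$. If $t<3/2$, then (P1) is already unsolvable w.h.p. Otherwise choose $t'\in(t,t_*(\mathcal U_2))$ and append constraints as before. Then $t'>t_*(\{-1/\lambda\})=3/2$, so w.h.p. there is a solution $y=B+\lambda W_1-W_2/\lambda$ with $W_1\ne0$. For every $D\in\mathcal D$ it gives
$$\langle H(1),B\rangle+\langle H(\lambda),W_1\rangle+\langle H(-1/\lambda),W_2\rangle=0 .$$
This is incompatible with the last statement of Theorem 1.

Finally, $c_3\le c_2$ because every solution of (P3) solves (P2). The remaining claims follow from Proposition 2. ∎

## 5. Concluding Remarks

Under Assumption (A), any $c<1$ can be realized with $M,K\succ0$, whatever the spectrum. No $c>\sqrt{4/3}$ can be realized with $M\succ0$. For $\sqrt{4/3}<c<\sqrt2$, solutions with nonsingular mass exist almost surely, but w.h.p. none of them has definite mass.

Positive damping behaves differently. The last example in Proposition 2 shows that $r$ lightly damped frequency clusters force $c_3\le 2/\sqrt{r+2}+o(1)$ as the damping tends to zero.

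We have not treated real eigenvalues, structured coefficient matrices, or the behavior at $c=c_i(\mu)$. For general $\mu$, we know $c_2$ and $c_3$ only through (8), and not in closed form.
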